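# A short proof of a corrected outlier detection theorem for penalized weighted LAD regression

Claude

*Autonomous unpublished manuscript*

Gao and Feng stated that penalized weighted least absolute deviation (PWLAD) regression, with weights computed from an initial estimator, recovers the outlier set with probability tending to one. We show that the statement is false as printed, and prove a corrected version by one union bound and the triangle inequality. The corrected theorem assumes that outliers have inflated errors, that the error density is positive at zero, and that the penalty levels and the accuracy of the initial estimator satisfy two rate conditions. It contains the sub-Gaussian result that the published argument supports, and covers heavy tails when the penalty on normal observations is large enough. Both rate conditions are necessary for a guarantee that holds over all admissible designs, penalty factors and initial estimators.

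AMS 2000 subject classifications: Primary 62F35, 62F12.

Keywords and phrases: Heavy tails, Outlier detection, Thresholding, Weighted least absolute deviation.

## 1. INTRODUCTION

Let responses $y_i$ and fixed predictors $\mathbf{x}_i\in\mathbb{R}^p$ be related by

$$y_i=\mathbf{x}_i'\boldsymbol\beta^*+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$

The errors are independent, and the scale of $\varepsilon_i$ is governed by an unknown weight $w_i^*\in(0,1]$. The outliers form the set $\mathcal O=\{i:w_i^*<1\}$, which has fewer than $n/2$ elements. The other observations are called normal. The problem is to recover $\mathcal O$ exactly.

Penalized approaches to outlier detection give each observation its own parameter. That parameter is a mean shift in [5, 7] and a weight in the least squares method of Gao and Fang [1]. Gao and Feng [2] combined penalized weights with the absolute loss to obtain PWLAD, and their Theorem 1 asserts that it recovers $\mathcal O$ consistently. The method was extended to variable selection in [4]. Li, Kong, Jiang and Tu [6] state an analogous theorem for the Huber loss with sub-Gaussian errors.

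Theorem 1 of [2] cannot be proved as printed. Its statement differs from its published proof in three ways, each of which allows a counterexample.

1. The statement has no tail condition, while the proof bounds the largest error by a sub-Gaussian maximal inequality.
2. The statement gives outliers smaller errors than normal observations, while the proof gives them larger errors.
3. The accuracy assumed of the initial estimator is not the accuracy used in the proof.

We adopt the scaling used in the proof and give a short argument for consistency under two rate conditions, with no moment assumption. We also prove a converse. For every error law and choice of rates at which those conditions fail, some instance satisfying the other hypotheses is inconsistent. With the scaling corrected, our theorem therefore covers every error law and choice of rates for which the assertion of [2] is valid.

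The reduction to thresholded residuals and the separate treatment of $\mathcal O$ and $\mathcal O^c$ come from [2], which credits [1]. Comparing the smallest signal with the largest noise term is standard in support recovery; see Gao and Stoev [3], who also treat heavy tails. Our simplification is to move each threshold by the estimation error before computing any probability. A single event about the errors then remains, and one union bound replaces the two chains of probability estimates and the maximal inequality in [2]. This comparison is with [2]; we have not examined the proofs for the related estimators in [1, 4, 6].

Section 2 recalls the estimator, Section 3 states the results, and Section 4 gives the counterexamples. A discussion follows in Section 5, and the proofs are in Section 6.

## 2. PWLAD: METHOD AND THRESHOLD RULE

The PWLAD objective is

$$\frac12\sum_{i=1}^n w_i^2|y_i-\mathbf{x}_i'\boldsymbol\beta|+\lambda\sum_{i=1}^n\varpi_i|1-w_i|,\qquad \mathbf w\in(0,1]^n, \tag{2}$$

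with tuning parameter $\lambda>0$ and penalty factors $\varpi_i\in(0,\infty]$. An infinite factor forces $w_i=1$. As in the proof in [2], $\widehat{\mathbf w}$ denotes the minimizer of (2) with $\boldsymbol\beta$ held at an initial estimator $\widetilde{\boldsymbol\beta}$. The estimated outlier set is $\widehat{\mathcal O}=\{i:\widehat w_i<1\}$.

Put $r_i=y_i-\mathbf{x}_i'\widetilde{\boldsymbol\beta}$. The objective separates over $i$, and its derivative in $w_i$ is $w_i|r_i|-\lambda\varpi_i$. Hence $\widehat w_i=\min\{1,\lambda\varpi_i/|r_i|\}$, read as $1$ when $r_i=0$, and

$$\widehat{\mathcal O}=\{i:|r_i|>\lambda\varpi_i\}. \tag{3}$$

## 3. OUTLIER DETECTION CONSISTENCY

Following [2], write $q_n=|\mathcal O|$, $\bar a_n=\max_{i\in\mathcal O}w_i^*$ and $b_n=\max_{i,j}|x_{ij}|$. Set $\bar a_n=0$ if $q_n=0$. The numbers $\lambda,\underline\varpi_n,\bar\varpi_n>0$ and $d_n\ge0$ below are nonrandom. Everything except the distribution function $F$ may vary with $n$. The factors $\varpi_i$ and the estimator $\widetilde{\boldsymbol\beta}$ may depend on the data in any way.

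The hypotheses of [2] can be written as follows.

**(A1)** The variables $\varepsilon_i/w_i^{*2}$ are i.i.d. with a twice differentiable distribution function $F$, and $f(0)=F'(0)>0$.

**(B1)** With probability tending to one, $\varpi_i\le\underline\varpi_n$ for all $i\in\mathcal O$ and $\varpi_i\ge\bar\varpi_n$ for all $i\notin\mathcal O$.

**(B2)** (i) $q_n\bar a_n^2\lambda\underline\varpi_n\to0$; (ii) $\lambda\bar\varpi_n/\sqrt{\log n}\to\infty$.

**(B3)** With probability tending to one, $\sqrt p\,b_n\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le d_n$.

The printed theorem claims $P(\widehat{\mathcal O}=\mathcal O)\to1$ under these conditions with

$$d_n=\lambda/\max\{\bar\varpi_n/2,\underline\varpi_n\}. \tag{4}$$

The remainder terms in its proof instead call for

$$d_n=\lambda\min\{\bar\varpi_n/2,\underline\varpi_n\}. \tag{5}$$

We leave $d_n$ free and replace (A1) and (B2) by the following conditions.

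**(A1′)** The variables $\eta_i=w_i^{*2}\varepsilon_i$ are i.i.d. with a continuous distribution function $F$ that is differentiable at zero, and $f(0)=F'(0)>0$.

**(B2′)** (i) $q_n\bar a_n^2(\lambda\underline\varpi_n+d_n)\to0$; (ii) $nP(|\eta_1|>\lambda\bar\varpi_n-d_n)\to0$.

Under (A1′), the error scale is proportional to $1/w_i^{*2}$, as in both the proof and the Bayesian interpretation in [2]. Part (i) of (B2′) keeps outliers from being missed, and part (ii) keeps normal observations from being flagged.

**Theorem 1.** *Under (A1′), (B1), (B2′) and (B3),*

$$\lim_{n\to\infty}P(\widehat{\mathcal O}=\mathcal O)=1.$$

For light tails, the original rates (B2) can be kept.

**Corollary 1.** *Assume (A1′) and (B1)–(B3). Suppose that $P(|\eta_1|>t)\le Ke^{-ct^2}$ for some $K,c>0$ and all $t\ge0$. Then $P(\widehat{\mathcal O}=\mathcal O)\to1$ provided that*

$$d_n\le\lambda\bar\varpi_n/2\quad\text{and}\quad q_n\bar a_n^2d_n\to0. \tag{6}$$

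*Condition (6) always holds for the choice (5). It holds for the printed choice (4) if $\bar\varpi_n\ge2$ and $\inf_n\underline\varpi_n\bar\varpi_n>0$.*

The case (5) is the result that the argument in [2] supports. The next theorem shows that (B2′) cannot be weakened.

**Theorem 2.** *Fix $F$ as in (A1′) and sequences $q_n,\bar a_n,\lambda,\underline\varpi_n,\bar\varpi_n,d_n$ as above. If (B2′) fails, then there are an intercept-only model, penalty factors and an initial estimator that satisfy (A1′), (B1) and (B3) with these sequences, and for which $P(\widehat{\mathcal O}=\mathcal O)\not\to1$.*

*Remark 1*: Suppose that $P(|\eta_1|>t)\asymp t^{-\nu}$ as $t\to\infty$ for some $\nu>0$, and that $d_n\le\lambda\bar\varpi_n/2$. Then (B2′)(ii) is equivalent to $\lambda\bar\varpi_n/n^{1/\nu}\to\infty$. Thus the rate $\sqrt{\log n}$ in (B2) becomes $\sqrt n$ for $t(2)$ errors and $n$ for Cauchy errors.

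## 4. COUNTEREXAMPLES

In all three examples, $n\ge3$ and

$$p=1,\quad x_{i1}=1,\quad \beta^*=0,\quad \mathcal O=\{1\},\quad w_1^{*2}=1/n,\quad \lambda=\log n.$$

We set $\varpi_1=\underline\varpi_n\le1$ and $\varpi_i=\bar\varpi_n\ge1/2$ for $i\ge2$, so (B1) and (B2) hold.

**Example 1.** *[Heavy tails]* Let $F$ be the $t(2)$ distribution, which is used in the simulations of [2]. Take $\underline\varpi_n=1$, $\bar\varpi_n=2$ and $\widetilde\beta=0$, so that (B3) holds for every $d_n$. Under either (A1) or (A1′), the responses $y_2,\dots,y_n$ are i.i.d. $t(2)$, and

$$P(y_2>2\log n)=P(y_2<-2\log n)\sim\frac1{8\log^2n}.$$

Since $n/\log^2n\to\infty$, with probability tending to one some of these responses exceed $2\log n$ and some fall below $-2\log n$. No real number is then within $\lambda\bar\varpi_n=2\log n$ of all of them. By (3), a normal observation is flagged, so $P(\widehat{\mathcal O}=\mathcal O)\to0$.

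This argument applies at every value of $\beta$. The printed theorem therefore also fails if $\widehat{\mathbf w}$ is taken from a joint minimizer of (2) or from the alternating algorithm in [2].

**Example 2.** *[Direction of scaling]* Keep the choices of Example 1, but let $F$ be standard normal and assume (A1). Then $y_1\sim N(0,n^{-2})$, so $P(1\in\widehat{\mathcal O})=P(|y_1|>\log n)\to0$.

**Example 3.** *[Initial estimator]* Let $F$ be standard normal and assume (A1′). If $\underline\varpi_n=\bar\varpi_n=1/2$, then (4) gives $d_n=2\lambda$, which permits $\widetilde\beta=\lambda$. The normal observation $2$ is then flagged with probability $P(|\eta_2-\lambda|>\lambda/2)\to1$.

Reading (4) as $d_n=\lambda\max\{\bar\varpi_n/2,\underline\varpi_n\}$ does not repair the statement. Take $\underline\varpi_n=1$ and $\bar\varpi_n=n$, so that $d_n=(n\log n)/2$. The estimator $\widetilde\beta=y_1=n\eta_1$ satisfies (B3), but $r_1=0$ and the outlier is always missed.

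## 5. DISCUSSION

At a given initial estimator, PWLAD thresholds the residuals. Its worst-case consistency depends on the error law only through the mass near zero and the tail beyond the threshold for normal observations. Infinite variance is compatible with exact recovery, provided that this threshold grows at a rate suited to the tail.

Our results have two limitations. As in [2], conditions (B1) and (B3) are assumed, and we do not verify them for a particular initialization. Also, Theorem 2 uses a least favorable initial estimator, so a specific estimator may succeed under weaker conditions.

## 6. PROOFS

*Proof of Theorem 1.* Put $s_n=\bar a_n^2(\lambda\underline\varpi_n+d_n)$ and $t_n=\lambda\bar\varpi_n-d_n$, and define

$$A_n=\{|\eta_i|>s_n\text{ for all }i\in\mathcal O,\ \ |\eta_i|\le t_n\text{ for all }i\notin\mathcal O\}.$$

By (B2′)(i), $s_n\le q_ns_n\to0$. Since $F$ is differentiable at zero, $F(s_n)-F(-s_n)=O(s_n)$. The union bound and (B2′) give

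$$P(A_n^c)\le q_n\{F(s_n)-F(-s_n)\}+nP(|\eta_1|>t_n)\to0.$$

Hence $A_n$ and the events in (B1) and (B3) occur together with probability tending to one. When they do, $|r_i-\varepsilon_i|\le\|\mathbf x_i\|_2\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le d_n$ for every $i$, and so

$$
\begin{aligned}
|r_i|&\ge|\eta_i|/\bar a_n^2-d_n>\lambda\underline\varpi_n\ge\lambda\varpi_i &&\text{for } i\in\mathcal O,\\
|r_i|&\le|\eta_i|+d_n\le\lambda\bar\varpi_n\le\lambda\varpi_i &&\text{for } i\notin\mathcal O.
\end{aligned}
$$

By (3), $\widehat{\mathcal O}=\mathcal O$. □

*Proof of Corollary 1.* Conditions (B2)(i) and (6) give (B2′)(i). Conditions (B2)(ii) and (6) give

$$nP(|\eta_1|>\lambda\bar\varpi_n-d_n)\le Kn\exp(-c\lambda^2\bar\varpi_n^2/4)\to0,$$

so Theorem 1 applies. For the choice (5), condition (6) is immediate from (B2)(i). For the choice (4), $d_n\le2\lambda/\bar\varpi_n$. Under the stated restrictions, this bound is at most $\lambda\bar\varpi_n/2$ and is $O(\lambda\underline\varpi_n)$, so (B2)(i) again yields (6). □

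*Proof of Theorem 2.* Take $p=1$, $x_{i1}=1$, $\beta^*=0$ and $\mathcal O=\{1,\dots,q_n\}$. Let $(w_i^*,\varpi_i)$ equal $(\bar a_n,\underline\varpi_n)$ on $\mathcal O$ and $(1,\bar\varpi_n)$ elsewhere. Let $y_i=\eta_i/w_i^{*2}$, with the $\eta_i$ i.i.d. from $F$. Then (A1′) and (B1) hold.

Define $s_n$, $t_n$ and $A_n$ as above, and set $\widetilde\beta=0$ on $A_n$. Outside $A_n$, let $j$ be the first index that violates its inequality in the definition of $A_n$.

- If $j\in\mathcal O$, then $|y_j|\le\lambda\underline\varpi_n+d_n$. Let $\widetilde\beta$ be the point of $[-d_n,d_n]$ nearest to $y_j$. Then $|r_j|\le\lambda\underline\varpi_n$, so $j$ is missed.
- If $j\notin\mathcal O$, then $|y_j|>\lambda\bar\varpi_n-d_n$. Let $\widetilde\beta=-d_n$ if $y_j\ge0$, and $\widetilde\beta=d_n$ otherwise. Then $|r_j|=|y_j|+d_n>\lambda\bar\varpi_n$, so $j$ is wrongly flagged.

This estimator is a function of the data with $|\widetilde\beta|\le d_n$, so (B3) holds. Recovery fails outside $A_n$. Using independence, $1-x\le e^{-x}$ and $n-q_n>n/2$, we obtain

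$$P(\widehat{\mathcal O}=\mathcal O)\le P(A_n)\le\exp\Big\{-q_nP(|\eta_1|\le s_n)-\frac n2P(|\eta_1|>t_n)\Big\}.$$

Suppose that the left side tends to one. Then both terms in the exponent tend to zero. The second gives (B2′)(ii). The first gives $P(|\eta_1|\le s_n)\to0$, since $s_n=0$ whenever $q_n=0$. Because $f(0)>0$, every neighborhood of zero has positive probability, and therefore $s_n\to0$.

For large $n$ we then have $P(|\eta_1|\le s_n)\ge f(0)s_n$. Hence $q_ns_n\to0$, which is (B2′)(i). This contradicts the failure of (B2′). □
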